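\documentclass[12pt]{amsart}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1 \rangle}

\title{The Maximal Entropy Rate of Moran Processes in Finite Populations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Harper bounded the entropy rate of a Moran process on $n$ types, with any incentive and any mutation matrix, by $h_n=\frac{2n-1}{n}\log n$. For every population size $N\ge n\ge 2$, the supremum of these entropy rates is shown to lie below $h_n$ by at least $(n-1)/(25N)$ and at most $(n-1)/N$. It equals $h_n-c_n/N+O(n^2/N^2)$, where $c_n$ is given in closed form and the implied constant is absolute. A logit process on an anti-coordination landscape attains this expansion, while the neutral landscape with a fixed uniform mutation probability can attain it only for two or three types. When $n\to\infty$ and $N/n$ has a finite limit, the gap converges to the value of a convex variational problem.
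\end{abstract}

\maketitle

\section{Introduction}

The entropy rate of a population process measures how unpredictable its next step is in the long run. For the Moran process \cite{moran} and its generalizations this quantity was studied by Harper, first for two types \cite{harper13} and then for $n$ types \cite{harper14}, and it was later used in the comparison of equilibria \cite{harperfryer}. The main result of \cite{harper14} is that no choice of selection and mutation gives an entropy rate above
\[ h_n=\frac{2n-1}{n}\log n, \]
and that the neutral landscape approaches this value as the population size $N$ grows, with $n$ and the mutation probability fixed. To our knowledge this is still the best upper bound. The same paper asks whether other landscapes do better than the neutral one at finite $N$ and gives examples which do, but it does not determine how well they can do.

The number $h_n$ is the largest entropy of a single transition, and it requires the types to be exactly equally frequent. A finite population cannot remain in that state. Selection can hold it nearby, but only by making births more predictable. In this paper we find the best compromise between these two losses. Let $H^*(N,n)$ be the supremum of the entropy rate over all incentives and mutation matrices. For all $N\ge n\ge2$ we show that $h_n-H^*(N,n)$ lies between $(n-1)/(25N)$ and $(n-1)/N$ (Theorem \ref{explicit}), and that
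\begin{equation}\label{main}
H^*(N,n)=h_n-\frac{c_n}{N}+O\Big(\frac{n^2}{N^2}\Big)
\end{equation}
with an absolute implied constant (Theorems \ref{upper} and \ref{attain}), where
\begin{equation}\label{constants}
c_n=\frac{(n-1)^2}{2n}\,t_n(2-t_n),\qquad t_n=\sqrt{\frac{2(n-2+\log n)}{n-1}}.
\end{equation}
The upper bound includes a stability term, which forces every nearly optimal process to favor rare types with a specific strength. Equation \eqref{main} gives the asymptotics of the gap whenever $N/n\to\infty$. Theorem \ref{many} finds its limit in the remaining large population regime, where $n\to\infty$ and $N/n$ converges. We also obtain the $1/N$ term in Harper's limit theorem for the neutral landscape (Theorem \ref{neutral}).

Several of the tools come from elsewhere. Maximizing the entropy rate of a given finite communicating Markov decision process is a convex program \cite{chen}, and bounding an average reward by means of a test function is standard in that theory \cite{puterman}. Corrections of order $1/N$ to the stationary averages of a given smooth population model are obtained from generator identities in \cite{gast} (see also \cite{ying}), and fluctuations about a mean field optimum are approximated by a linear-quadratic control problem in \cite{palmer}. Our constant $c_n$ comes from such a quadratic problem. The estimates needed here, however, must hold for all incentives at once, with no regularity assumption, and uniformly in the number of types. For Theorem \ref{many} we use product-form stationary distributions as in Kelly \cite{kelly}; Muirhead and Wakeley \cite{muirhead} give related formulas for Moran models with exchangeable selection.

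\section{Preliminaries}

Throughout, $N\ge n\ge2$ and logarithms are natural. Constants implied by $O(\cdot)$ are absolute unless a subscript indicates otherwise. We write
\[ \eps=\frac nN,\qquad \sigma=1-\frac1n,\qquad L=\log n-1,\qquad \kappa=t_n-1 .\]
Since $t_n^2=2+2L/(n-1)$ and $-\frac12<L/(n-1)<1$, we have $0<\kappa<1$.

\subsection{The Incentive Process}

We use the model of \cite{harper14}. A state is a vector $a=(a_1,\dots,a_n)$ of nonnegative integers with sum $N$, and $\bar a=a/N$. An incentive $\varphi$, normalized to a probability vector $\bar\varphi$, and a mutation matrix $M$ determine the distribution $p=M\bar\varphi$ of the type of the newborn. Both may depend on the state. The newborn replaces a uniformly chosen individual, so that
\[ T_a^{a+e_j-e_k}=p_j(a)\,\bar a_k\qquad(j\ne k), \]
where $e_1,\dots,e_n$ are the unit vectors. The process stays at $a$ with the remaining probability $\sum_jp_j(a)\bar a_j$. Every map $p$ from states to probability vectors arises in this way. \emph{Uniform mutation} with probability $\mu$ means that $M_{ii}=1-\mu$ and $M_{ij}=\mu/(n-1)$ for $i\ne j$. In that case
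\begin{equation}\label{mutation}
p_i=(1-\tau)\bar\varphi_i+\frac\tau n,\qquad \tau=\frac{n\mu}{n-1}.
\end{equation}
The neutral landscape has $\varphi_i=\bar a_i$. The logit incentive with fitness landscape $f$ and strength of selection $\beta$ has $\varphi_i=\exp(\beta f_i(\bar a))$.

\subsection{Stationary Distributions}

Let $s$ be a stationary distribution. At each state put
\[ X_i=np_i(a),\qquad Y_i=n\bar a_i,\qquad u_i=X_i-1,\qquad v_i=Y_i-1 . \]
Angle brackets denote the average over $i=1,\dots,n$, so that $\av u=\av v=0$. The symbol $\E$ denotes expectation when $a$ has law $s$ and $i$ is independent and uniform, and we usually omit the index $i$. Let $B=X(1-Y/n)$. Then
\begin{equation}\label{B}
0\le B\le X,\qquad |B-\sigma|\le|u|+|v|,\qquad \E B=\sigma-\tfrac1n\E[uv]\le1 .
\end{equation}
Our upper bounds use stationarity only through the following identities.

\begin{lemma}
For every integer $m\ge0$,
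\begin{equation}\label{flux}
\E\big[X(1-Y/n)\mathbf 1_{a_i=m}\big]=\E\big[Y(1-X/n)\mathbf 1_{a_i=m+1}\big],
\end{equation}
and for every function $g:[-1,\infty)\to\mathbb R$,
\begin{equation}\label{balance}
\E[(v-u)g(v)]=\E\big[B\,(g(v+\eps)-g(v))\big].
\end{equation}
\end{lemma}

\begin{proof}
The count $a_i$ rises by one with probability $p_i(1-\bar a_i)$, falls by one with probability $\bar a_i(1-p_i)$, and is otherwise unchanged. The stationary flows into and out of $\{a_i\le m\}$ are equal, which gives \eqref{flux}. Multiplying by $g((m+1)\eps-1)$ and summing over $m$ gives $\E[Bg(v+\eps)]=\E[Y(1-X/n)g(v)]$. Finally, $Y(1-X/n)=B+v-u$.
\end{proof}

\subsection{Entropy Rate}

The entropy rate of the process $P$ is $H(P)=\sum_as_aH(T_a)$, where $H(T_a)$ is the Shannon entropy of the transition distribution at $a$ \cite{cover}. We define $H^*(N,n)$ as the supremum of $H(P)$ over irreducible incentive processes, and we call
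\[ D=h_n-H(P) \]
the \emph{deficit} of $P$. Our upper bounds on $H(P)$ also hold for every stationary distribution of a reducible process.

Let $\psi(x)=x\log x-x+1$ for $x\ge0$, and let $\omega(u)=\min(u^2,|u|)$.

\begin{lemma}
For $u,v\ge-1$ and real $r$,
\begin{gather}
\tfrac13\omega(u)\le\psi(1+u)\le u^2,\qquad \big|\psi(1+u)-\tfrac12u^2+\tfrac16u^3\big|\le\tfrac13u^4,\label{psi}\\
ru\le\psi(1+u)+e^r-1-r,\label{young}\\
-uv\le\psi(1+u)+\psi(1+v).\label{cross}
\end{gather}
\end{lemma}

\begin{proof}
The ratio $\psi(1+u)/u^2=\int_0^1\frac{1-x}{1+xu}\,dx$ is decreasing, with values $1$ at $u=-1$ and $2\log2-1>\frac13$ at $u=1$. By convexity $\psi(1+u)/u$ increases for $u>0$. This proves the first part of \eqref{psi}. The second follows from Taylor's theorem for $u\ge0$, and for $u<0$ from
\begin{equation}\label{series}
\psi(1+u)=\sum_{k\ge2}\frac{(-u)^k}{k(k-1)}\qquad(|u|\le1).
\end{equation}
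Inequality \eqref{young} holds because $\max_x(rx-\psi(x))=e^r-1$. For \eqref{cross} we may assume $u<0<v$. Then $|u|v\le\psi(1+v)+e^{|u|}-1-|u|$ by \eqref{young}, and $e^{|u|}-1-|u|\le\psi(1+u)$ by \eqref{series}.
\end{proof}

\section{Maximal Entropy Rates for the Incentive Process}

\subsection{Transition Entropies}

We begin with a quantitative form of the inequality $H(z)\le h_n$ of \cite[Theorem 2]{harper14}. We give an independent proof, since the argument sketched there comes with the assertion that $x=y$ is optimal for each fixed $y$, which fails for $y=(1,0,\dots,0)$.

\begin{theorem}\label{pointwise}
Let $x$ and $y$ be probability vectors of length $n\ge2$, and let $z$ be the distribution with masses $x_iy_j$ for $i\ne j$ and $z_0=\sum_ix_iy_i$. Then
\[ H(z)\le h_n-\frac{\log2}{2}\big(2\log n-H(x)-H(y)\big). \]
For $n=2$ the constant $\frac12\log2$ cannot be increased.
\end{theorem}

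To prepare the proof we separate the contributions of the types. Put $X_i=nx_i=1+u_i$, $Y_i=ny_i=1+v_i$ and $\Psi=\psi(X)+\psi(Y)$, so that $\av\Psi=2\log n-H(x)-H(y)$. Let $F(W)=W\log n-\psi(W)$, and for $W\in[0,\infty)^n$ let
\[ G(W)=\frac1n\sum_iW_i\log\frac{\sum_jW_j}{W_i}=\av{F(W)}+\psi(\av W). \]
Then $0\le G(W)\le\av W\log n$. Also $G$ is nondecreasing in each variable, since its partial derivatives are $\frac1n\log(\sum_jW_j/W_i)$. Merging the diagonal of the product of $x$ and $y$ lowers the entropy by $\sum_ix_iy_i\log(z_0/(x_iy_i))=G(XY)/n$. Hence
\begin{equation}\label{decomp}
h_n-H(z)=\av\Psi+\frac{G(XY)-\log n}{n}=\av{d(u,v)}+\frac1n\psi(1+\av{uv}),
\end{equation}
where, for $u,v\in[-1,n-1]$,
\begin{align}
d(u,v)&=\Psi+\frac1n\big(F(XY)-(1+u+v)\log n\big)\label{d1}\\
&=\Big(\sigma-\frac vn\Big)\psi(X)+\Big(\sigma-\frac un\Big)\psi(Y)+\frac Lnuv .\label{d2}
\end{align}
The two forms agree because $\psi(XY)=Y\psi(X)+X\psi(Y)+uv$.

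For $n\ge3$ define $d^*$ by replacing $F(XY)$ with $F(\min(XY,n))$ in \eqref{d1}. For $n=2$ let $d^*(u,v)=\frac12(d(u,v)+d(-u,-v))$.

\begin{lemma}\label{coercive}
We have $h_n-H(z)\ge\av{d^*}\ge\frac{\log2}{2}\av\Psi$. Moreover $d^*\ge\Psi/6$ on $[-1,n-1]^2$.
\end{lemma}

\begin{proof}
Let $n=2$. Then $(u_2,v_2)=-(u_1,v_1)$, so $\av{d^*}=\av d\le h_n-H(z)$. Write $\psi(1+u)=\psi_0(u)-u\psi_1(u)$ with $\psi_0$ and $\psi_1$ even. By \eqref{series}, $\psi_0(u)\ge u^2/2$ and $0\le\psi_1(u)\le\psi_1(1)=1-\log2=-L$. Therefore \eqref{d2} gives
\[ 2d^*=\psi_0(u)+\psi_0(v)+uv\big(\psi_1(u)+\psi_1(v)+L\big)\ge(\log 2)\big(\psi_0(u)+\psi_0(v)\big). \]
The claims follow, since $\av{\psi_0(u)}=\av{\psi(X)}$ and $\psi_0(u)\ge\psi(X)/2$, and likewise for $v$.

Let $n\ge3$, so that $L>0$. Monotonicity of $G$ gives $G(XY)\ge\av{F(\min(XY,n))}$, and so $h_n-H(z)\ge\av{d^*}$. As $\frac12\log2<0.35$, it suffices to show that $d^*\ge0.35\,\Psi$.

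If $XY>n$, then
\[ d^*=\Psi-\frac{\log n}{n}(u+v)+1-\frac{1+\log n}{n}. \]
Apply \eqref{young} with $r=(\log n)/(0.65n)<0.57$, for which $e^r-1-r<0.2$. This gives $\frac{\log n}n(u+v)\le0.65\,\Psi+0.26$. Since $1-(1+\log n)/n>0.3$, the claim holds.

If $XY\le n$, then $nd^*=(n-1)\Psi-R+Luv$, where $R=v\psi(X)+u\psi(Y)$. By symmetry there are three cases.
\begin{enumerate}
\item If $u,v\le0$, then $R\le0$ and $d^*\ge\frac23\Psi$.
\item If $u,v\ge0$, then
\[ \sqrt{uv}\,\Psi-R=(\sqrt u-\sqrt v)\big(\sqrt v\,\psi(X)-\sqrt u\,\psi(Y)\big)\ge0, \]
because $\psi(1+u)/\sqrt u$ is increasing. Also $(1+\sqrt{uv})^2\le XY\le n$. Thus $d^*\ge(1-n^{-1/2})\Psi\ge0.42\,\Psi$.
\item If $u<0<v$, put $r=\psi(X)/|u|\in(0,1]$. By \eqref{young},
\[ R=|u|(rv-\psi(Y))\le|u|(e^r-1-r)\le(e-2)\psi(X). \]
By \eqref{cross}, $Luv\ge-L\Psi$. Thus $d^*\ge\big(1-\frac{\log n+e-2}{n}\big)\Psi\ge0.39\,\Psi$.\qedhere
\end{enumerate}
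\end{proof}

\begin{proof}[Proof of Theorem \ref{pointwise}]
The inequality is contained in Lemma \ref{coercive}. For $n=2$ and $x=y=(\frac{1+u}2,\frac{1-u}2)$ we have $h_2-H(z)=\frac{\log2}2u^2+O(u^4)$ and $\av\Psi=u^2+O(u^4)$.
\end{proof}

\subsection{Strict Upper Bounds for Finite Populations}

The distribution $T_a$ is the distribution $z$ built from $x=p(a)$ and $y=\bar a$. Hence
\begin{equation}\label{Dlower}
D\ge\E d^*\ge\frac{\log2}2\,\E\Psi .
\end{equation}
Stationarity prevents $\E\Psi$ from being too small.

\begin{theorem}\label{explicit}
For all $N\ge n\ge2$,
\[ h_n-\frac{n-1}{N}\le H^*(N,n)\le h_n-\frac{n-1}{25N}. \]
\end{theorem}

\begin{proof}
If $p_i=1/n$ at every state, then $u=0$, and $D=\sigma\E\psi(Y)\le\E v^2$ by \eqref{decomp}. Equation \eqref{balance} with $g(v)=v$ gives $\E v^2=\sigma\eps=(n-1)/N$. This proves the lower bound.

Now take any process, and put $K=\E\Psi$ and $\ell=\log(1+\eps)$. Use \eqref{balance} with the concave function $g$ equal to $v$ for $v\le0$ and to $\log(1+v)$ for $v\ge0$. We have $vg(v)\le2\psi(Y)$, by \eqref{series} for $v\le0$ and by $\log(1+v)\ge2v/(2+v)$ for $v\ge0$. Since $g(v)$ lies between $0$ and $v$, \eqref{cross} gives $-ug(v)\le\Psi$. So the left side of \eqref{balance} is at most $3K$.

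By concavity, $g(v+\eps)-g(v)\ge\ell/\max(Y,1)$. With $u_-$ and $v_+$ denoting negative and positive parts,
\[ \frac{B}{\max(Y,1)}\ge\frac{1-u_-}{1+v_+}-\frac Xn\ge1-u_--v_+-\frac Xn . \]
Since $X$ and $Y$ are probability densities with respect to $\E$, Pinsker's inequality \cite{cover} gives $\E u_-\le(\E\psi(X)/2)^{1/2}$ and $\E v_+\le(\E\psi(Y)/2)^{1/2}$. The sum of these is at most $\sqrt K$, and therefore
\[ 3K\ge\ell(\sigma-\sqrt K). \]
If $K\le\sigma\ell/6$, then $\sqrt K<\sigma/2$ because $\ell\le\log2<3\sigma/2$, and the last display gives $K>\sigma\ell/6$, a contradiction. Hence $K>\sigma\ell/6\ge\sigma\eps(\log2)/6$. The result follows from \eqref{Dlower} and $(\log2)^2/12>1/25$.
\end{proof}

To find the sharp constant we expand $d$ at the central point. The coefficients of $\psi(X)$ and $\psi(Y)$ in \eqref{d2} lie in $[0,1]$. So \eqref{psi} gives, on all of $[-1,n-1]^2$,
\begin{equation}\label{taylor}
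d=Q_2+Q_3+O(u^4+v^4),
\end{equation}
where
\[ Q_2=\frac\sigma2(u^2+v^2)+\frac Lnuv,\qquad Q_3=-\frac\sigma6(u^3+v^3)-\frac{uv(u+v)}{2n}. \]
Put $w=u+\kappa v$ and $\theta=\frac\sigma2(1-\kappa^2)$. Since $\kappa^2+2\kappa-1=2L/(n-1)$, completing the square gives
\begin{equation}\label{square}
Q_2=\theta\,v(v-u)+\frac\sigma2w^2,\qquad\text{and}\qquad \sigma\theta\eps=\frac{c_n}N .
\end{equation}
The first term of $Q_2$ has the form of the left side of \eqref{balance}. The next lemma turns this local identity into a global inequality.

\begin{lemma}\label{test}
For each $n\ge2$ there is a smooth function $g$ supported in $[-\frac12,\frac12]$, with $g'(0)=\theta$ and with $g,g',g'',g'''$ bounded by an absolute constant, such that on $[-1,n-1]^2$
\[ d^*(u,v)\ge(v-u)g(v)+\frac{\omega(w)}{144}. \]
\end{lemma}

\begin{proof}
Since $|w|\le2\max(|u|,|v|)$, Lemma \ref{coercive} and \eqref{psi} give
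\begin{equation}\label{domega}
d^*\ge\frac{\omega(u)+\omega(v)}{18}\ge\frac{\omega(w)}{72}.
\end{equation}
Suppose first that $|u|,|v|\le\frac12$. Then $XY<3$, so $d^*=d$ if $n\ge3$, while $d^*$ is the even part of $d$ if $n=2$. Substituting $u=w-\kappa v$ in the higher order terms of \eqref{taylor}, we obtain in both cases
\[ d^*=\theta v(v-u)+\frac\sigma2w^2+bv^3+O(|w|^3+|w|v^2+v^4) \]
for a number $b=O(1)$ depending only on $n$. Let $g_0(v)=\theta v+(b/t_n)v^2-Av^3$, with $A>0$ to be chosen. Since $v-u=t_nv-w$, the term $bv^3$ cancels and
\[ d^*-(v-u)g_0(v)\ge\tfrac14w^2+Av^4-C_1(|w|^3+|w|v^2+v^4)-A|w||v|^3, \]
where $C_1$ is absolute and does not depend on $A$. We have $C_1|w|v^2\le w^2/16+4C_1^2v^4$ and $A|w||v|^3\le w^2/16+4A^2v^6$. Take $A=C_1+4C_1^2+1$, and then $\delta\in(0,\frac12]$ with $2C_1\delta\le\frac1{16}$ and $4A^2\delta^2\le1$. It follows that
\begin{equation}\label{local}
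d^*-(v-u)g_0(v)\ge w^2/16\qquad\text{for }|u|,|v|\le\delta .
\end{equation}

If $|v|\le\eta\le\delta\le|u|$, then $|(v-u)g_0(v)|=O(\eta|u|)$, whereas $d^*\ge\delta|u|/18$ by \eqref{domega}. Fix an absolute $\eta\in(0,\delta]$ so small that $|(v-u)g_0(v)|\le d^*/2$ in this region. Let $g=\chi g_0$, where $\chi$ is a fixed smooth function with values in $[0,1]$, equal to $1$ near $0$ and supported in $[-\eta,\eta]$.

If $|v|\ge\eta$ or $|u|\ge\delta$, then $d^*-(v-u)g\ge d^*/2$, and \eqref{domega} applies. Otherwise
\[ d^*-(v-u)g=\chi\cdot\big(d^*-(v-u)g_0\big)+(1-\chi)d^*, \]
and \eqref{local} and \eqref{domega} apply.
\end{proof}

\begin{theorem}\label{upper}
There is an absolute constant $C$ such that, for all $N\ge n\ge2$, every incentive process with stationary distribution $s$ satisfies
\[ H(P)\le h_n-\frac{c_n}N+C\frac{n^2}{N^2}-\frac1{144\,n}\sum_as_a\sum_{i=1}^n\omega\big(np_i(a)-1+(t_n-1)(n\bar a_i-1)\big). \]
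\end{theorem}

\begin{proof}
The claim is that $D\ge c_n/N+\E\omega(w)/144-C\eps^2$. If $D>\eps$, then $c_n/N=\sigma\theta\eps\le D/2$, and $\E\omega(w)/144\le D/2$ by \eqref{Dlower} and \eqref{domega}. So we may assume $D\le\eps$, in which case
\begin{equation}\label{small}
\E[\omega(u)+\omega(v)]\le18\eps .
\end{equation}
Take $g$ from Lemma \ref{test}. By \eqref{Dlower}, \eqref{balance} and \eqref{B},
\[ D-\frac{\E\omega(w)}{144}\ge\E\big[B(g(v+\eps)-g(v))\big]=\eps\,\E[Bg'(v)]+O(\eps^2). \]
We have $Bg'(v)=(1+u)g_1(v)$, where $g_1(v)=(\sigma-v/n)g'(v)$. The function $g_1$ and its first two derivatives are $O(1)$, and $g_1(0)=\sigma\theta$. Hence
\[ (1+u)g_1(v)=\sigma\theta+\sigma\theta u+g_1'(0)v+O\big(\omega(v)+|u|\min(|v|,1)\big). \]
The linear terms have mean zero, and $|u|\min(|v|,1)\le\omega(u)+\omega(v)$. By \eqref{small}, $\E[Bg'(v)]=\sigma\theta+O(\eps)$. Since $\sigma\theta\eps=c_n/N$, the proof is complete.
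\end{proof}

\subsection{Attaining the Bound}

The last term in Theorem \ref{upper} tells us to look for a process with $u\approx-\kappa v$. We first compute the deficit of a concentrated process in which $u$ is nearly proportional to $v$.

\begin{lemma}\label{moments}
Let $\Lambda\ge1$ and $1/\Lambda\le\alpha\le2$, and put $r=u-(1-\alpha)v$. If $\E[u^4+v^4+r^2]\le\Lambda\eps^2$, then
\[ \E[v(v-u)]=\sigma\eps+O_\Lambda(\eps^2)\qquad\text{and}\qquad D=\frac{c_n}N+\frac\sigma2\E w^2+O_\Lambda(\eps^2). \]
\end{lemma}

\begin{proof}
By the Cauchy--Schwarz inequality, $\E[u^2+v^2]=O_\Lambda(\eps)$ and $\E[|r|(u^2+v^2)]=O_\Lambda(\eps^2)$. The first claim now follows from \eqref{balance} with $g(v)=v$ and from \eqref{B}. Taking $g(v)=v^2$ and using $\E v=0$ gives
\[ \alpha\E v^3=\E[rv^2]+2\eps\,\E[(B-\sigma)v]+\eps^2\E B=O_\Lambda(\eps^2). \]
Since $Q_3(u,v)=Q_3(1-\alpha,1)v^3+O(|r|(u^2+v^2))$, we get $\E Q_3=O_\Lambda(\eps^2)$. The last term of \eqref{decomp} lies between $0$ and $\av{uv}^2\le\av{u^4+v^4}$. Thus \eqref{taylor} gives $D=\E Q_2+O_\Lambda(\eps^2)$, and \eqref{square} finishes the proof.
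\end{proof}

\begin{theorem}\label{attain}
Let $N\ge n\ge2$ and $0\le\mu\le\frac14$. Let $P$ be the logit process on the anti-coordination landscape $f_i(\bar a)=\sum_{j\ne i}\bar a_j$, with uniform mutation probability $\mu$ and strength of selection
\[ \beta=\frac{n(t_n-1)}{1-n\mu/(n-1)}. \]
Then $H(P)=h_n-c_n/N+O(n^2/N^2)$. Consequently, with an absolute implied constant,
\[ H^*(N,n)=\frac{2n-1}n\log n-\frac{(n-1)^2\,t_n(2-t_n)}{2nN}+O\Big(\frac{n^2}{N^2}\Big). \]
\end{theorem}

\begin{proof}
All $p_i$ are positive, so $P$ is irreducible. In \eqref{mutation} we have $\tau\le\frac12$, so $k=\beta/n=\kappa/(1-\tau)$ lies in $(0,2)$. Put $\rho_i=e^{-kv_i}-1+kv_i$. Since $v_i\ge-1$, we have $0\le\rho_i=O(v_i^2)$ and
\[ n\bar\varphi_i=\frac{e^{-kv_i}}{1+\av\rho}\le e^2 . \]
By \eqref{mutation}, $u_i=(1-\tau)(n\bar\varphi_i-1)$. It follows that $X_i\le e^2$ and
\[ w_i=(1-\tau)\big(\rho_i-n\bar\varphi_i\av\rho\big)=O\big(v_i^2+\av{v^2}\big). \]
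Hence $\E w^2=O(\E v^4)$. From $u^2\le|u|(|v|+|w|)$ we get $u^2\le v^2+2e^2|w|$, so $\E u^4=O(\E v^4)$ as well.

At each state $u_i$ is a decreasing function of $v_i$, and $\av u=0$. Chebyshev's sum inequality therefore gives $\av{uv}\le0$ and $\av{uv^3}\le0$. Equation \eqref{balance} with $g(v)=v$ and then with $g(v)=v^3$ yields
\[ \E v^2\le\eps,\qquad \E v^4\le e^2\,\E[(v+\eps)^3-v^3]=e^2(3\eps\E v^2+\eps^3)\le4e^2\eps^2 . \]
So Lemma \ref{moments} applies with $\alpha=t_n$, $r=w$ and an absolute $\Lambda$, and gives $D=c_n/N+O(\eps^2)$. Theorem \ref{upper} supplies the matching upper bound on $H^*$.
\end{proof}

\subsection{Many Types}

If $N/n$ stays bounded, a typical type has few members and the error term in \eqref{main} is not small. The whole distribution of the counts then matters. For $\lambda\ge1$ and a probability distribution $\pi$ on $\{0,1,2,\dots\}$, let
\[ J_\lambda(\pi)=\sum_{m\ge0}\pi_m\left[\psi\Big(\frac{(m+1)\pi_{m+1}}{\lambda\pi_m}\Big)+\psi\Big(\frac m\lambda\Big)\right],\qquad \Phi(\lambda)=\inf\Big\{J_\lambda(\pi):\sum_mm\pi_m=\lambda\Big\}. \]
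Here $0\cdot\psi(q/0)$ is $0$ for $q=0$ and $+\infty$ for $q>0$. With this convention $(x,q)\mapsto x\psi(q/x)$ is nonnegative, convex and lower semicontinuous. In particular $J_\lambda$ is convex.

\begin{theorem}\label{many}
If $N\ge n\to\infty$ and $N/n\to\lambda\in[1,\infty)$, then $h_n-H^*(N,n)\to\Phi(\lambda)$. Moreover $\frac1{25\lambda}\le\Phi(\lambda)\le\frac1\lambda$ and $\Phi(\lambda)=(\sqrt2-1)/\lambda+O(\lambda^{-2})$.
\end{theorem}

\begin{proof}
We first show that the lower limit of $h_n-H^*$ is at least $\Phi(\lambda)$. Along a subsequence, choose processes whose deficits converge to this lower limit, which is finite by Theorem \ref{explicit}. Let $\pi^{(n)}_m=\E\mathbf 1_{a_i=m}$ and $q^{(n)}_m=\E[X\mathbf 1_{a_i=m}]\le1$. By \eqref{decomp}, $G\ge0$ and Jensen's inequality,
\begin{equation}\label{jensen}
D+\frac{\log n}n\ge\E\Psi\ge\sum_m\pi_m^{(n)}\Big[\psi\big(q_m^{(n)}/\pi_m^{(n)}\big)+\psi(m\eps)\Big].
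\end{equation}
Since $\E\psi(Y)$ is bounded, the counts $a_i=Y/\eps$ are uniformly integrable. Along a further subsequence $\pi^{(n)}$ therefore converges to a probability distribution $\pi$ with mean $\lambda$. Equation \eqref{flux} reads
\[ q_m^{(n)}(1-m/N)=(m+1)\eps\big(\pi^{(n)}_{m+1}-q^{(n)}_{m+1}/n\big), \]
so $q_m^{(n)}\to(m+1)\pi_{m+1}/\lambda$. Fatou's lemma in \eqref{jensen} gives $\lim D\ge J_\lambda(\pi)\ge\Phi(\lambda)$.

For the other direction, call $\pi$ \emph{regular} if it has mean $\lambda$, all $\pi_m$ are positive, and the numbers $b(m)=(m+1)\pi_{m+1}/(\lambda\pi_m)$ are bounded away from $0$ and $\infty$. We claim that regular distributions suffice in the definition of $\Phi$. Let $\pi$ have mean $\lambda$, and let $\pi^k$ be $\pi$ conditioned on $\{0,\dots,k\}$. Comparing terms,
\[ J_\lambda(\pi^k)\le\frac{J_\lambda(\pi)+\pi_k}{\pi_0+\dots+\pi_k}. \]
Fix $\eta\in(0,1)$ and form the mixture $(1-\eta)\pi^k+\eta\operatorname{Poi}(\lambda_k)$, where the Poisson mean $\lambda_k\ge\lambda$ is chosen so that the mixture has mean $\lambda$. The mixture is regular, since its ratios $b(m)$ equal $\lambda_k/\lambda$ for $m>k$. As $k\to\infty$ we have $\lambda_k\to\lambda$ and $J_\lambda(\operatorname{Poi}(\lambda_k))\to J_\lambda(\operatorname{Poi}(\lambda))<\infty$. By convexity, the upper limit of $J_\lambda$ along these mixtures is at most $(1-\eta)J_\lambda(\pi)+\eta J_\lambda(\operatorname{Poi}(\lambda))$. Letting $\eta\to0$ proves the claim.

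Now fix a regular $\pi$ and take the incentive $\varphi_i=b(a_i)$ without mutation. The process is irreducible, and $X_i=b(a_i)/Z(a)$ with $Z(a)=\av{b(a_i)}$. Its stationary distribution is
\[ s_a\propto Z(a)\prod_i\pi_{a_i}. \]
Indeed, $s_aT_a^{a+e_j-e_k}$ is then a constant multiple of $(a_j+1)\pi_{a_j+1}\,a_k\pi_{a_k}\prod_{i\ne j,k}\pi_{a_i}$, and the reverse transition gives the same expression. Since $Z$ is bounded above and below, $s$ is at most a constant times the law of independent variables $\xi_1,\dots,\xi_n$ with distribution $\pi$, conditioned on $\sum_i\xi_i=N$.

The conditioning event has probability $e^{-o(n)}$. To see this, fix $\eta\in(0,1)$ and let $n_1=\lceil\eta n\rceil$. By the law of large numbers, $N-\sum_{i>n_1}\xi_i$ lies in $[0,\lceil2\lambda\rceil n_1]$ with probability tending to one. The sum of the first $n_1$ variables takes any given integer value in this interval with probability at least $(\min_{m\le\lceil2\lambda\rceil}\pi_m)^{n_1}$, and $\eta$ is arbitrary.

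By Hoeffding's inequality, an average of a bounded function of the $\xi_i$ deviates from its mean by a fixed amount with exponentially small probability. Such averages therefore converge in probability under $s$ as well. In particular $Z\to\sum_m\pi_mb(m)=1$, and $(X,Y)$ converges in law to $(b(\xi_1),\xi_1/\lambda)$. The variable $X$ is bounded, and \eqref{balance} with $g(v)=v$ gives $\E v^2=\E[uv]+\eps\E B\le2\max|u|+1$. So $\Psi$ is uniformly integrable, and $\E\Psi\to J_\lambda(\pi)$. Finally $0\le G(XY)\le(\max X)\log n$, so \eqref{decomp} gives $D\to J_\lambda(\pi)$. This proves that the limit is $\Phi(\lambda)$.

The remaining statements follow by letting $n\to\infty$ in Theorems \ref{explicit} and \ref{attain}, since $t_n\to\sqrt2$ and $c_n/n\to\sqrt2-1$.
\end{proof}

\section{Examples and Applications}

\subsection{Application: Neutral Selection}

The following refines \cite[Theorem 4]{harper14} and measures how far the neutral landscape is from the maximum.

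\begin{theorem}\label{neutral}
Let $P$ be the Moran process on the neutral landscape with uniform mutation probability $\mu\in(0,1]$, and let $\tau=n\mu/(n-1)$. For all $N\ge n\ge2$,
\[ H(P)=h_n-\frac{c_n}N-\frac{(n-1)^2}{2nN}\,\frac{(t_n-\tau)^2}{\tau}+O_\mu\Big(\frac{n^2}{N^2}\Big). \]
For fixed $n$ and $\mu$, we therefore have $H^*(N,n)-H(P)=o(1/N)$ if and only if $\mu=(n-1)t_n/n$. This value lies in $(0,1]$ only for $n=2$ and $n=3$.
\end{theorem}

\begin{proof}
Here $u=(1-\tau)v$ with $\mu\le\tau\le2$, so $|u|\le|v|$ and $B\le1+|v|$. Equation \eqref{balance} with $g(v)=v$ gives $\tau\E v^2\le\eps$. Since $(v+\eps)^3-v^3\le5\eps(v^2+\eps^2)$, the choice $g(v)=v^3$ gives
\[ \tau\E v^4\le5\eps\Big(\E v^2+\sqrt{\E v^2\,\E v^4}+\eps^2\Big). \]
Hence $\E v^4=O_\mu(\eps^2)$, and Lemma \ref{moments} applies with $\alpha=\tau$ and $r=0$. Its first conclusion is $\tau\E v^2=\sigma\eps+O_\mu(\eps^2)$. As $w=(t_n-\tau)v$, its second conclusion is the stated expansion.

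Comparison with Theorem \ref{attain} gives the condition $\tau=t_n$, that is, $\mu=\sigma t_n$. We have $(\sigma t_n)^2=\frac12\log2<1$ for $n=2$ and $(\sigma t_n)^2=\frac49(1+\log3)<1$ for $n=3$. For $n\ge4$ we have $\sigma t_n>\frac34\sqrt2>1$.
\end{proof}

\subsection{Examples for Small Numbers of Types}

The table gives rounded values of the constants \eqref{constants}, the strength of selection in Theorem \ref{attain} for $\mu=0$, and the mutation probability in Theorem \ref{neutral}.
\[
\begin{array}{c|cccc}
n&t_n&c_n&\beta&\mu\\\hline
2&1.177&0.242&0.355&0.589\\
3&1.449&0.532&1.346&0.966\\
4&1.503&0.841&2.010&\text{none}\\
5&1.518&1.170&2.591&\text{none}
\end{array}
\]
For $n=2,3$ and large $N$, the neutral entropy rate at the tabulated $\mu$ exceeds its value at $\mu=1$. The monotonicity in $\mu$ stated in \cite[Theorem 3]{harper14} thus does not extend to the whole interval $(0,1]$.

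\section{Discussion}

Drift lowers the largest possible entropy rate of a Moran process by an amount of order $n/N$, for every $N\ge n$ and whatever the selection and mutation. Theorems \ref{attain} and \ref{many} determine this loss up to a factor $1+o(1)$ whenever $N\to\infty$ and $N/n$ has a limit in $[1,\infty]$.

The results also describe the processes that come close to the maximum. By Theorems \ref{upper} and \ref{attain}, if $H(P)\ge H^*(N,n)-O(n^2/N^2)$, then $\E\omega(w)=O(n^2/N^2)$. In this averaged sense the birth probabilities must follow the rule
\[ p_i-\frac1n\approx-(t_n-1)\Big(\bar a_i-\frac1n\Big), \]
under which a rare type produces more offspring in total than a common one. With two or three types, uniform mutation alone can supply this slope. With four or more it cannot, whereas logit selection on the anti-coordination landscape supplies it for every $n$.

\end{document}
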